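\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\dis}{\mathrm{dis}}

\begin{document}

\title{On Fairness and Stability in Two-Sided Matchings\\ with Unfair Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When doctors are matched to hospitals, we would like the outcome to be fair to similarly qualified doctors, and stable enough for the hospitals to accept it. Karni, Rothblum and Yona [ITCS 2022] showed that both goals can be met under two assumptions: the hospitals' own preferences are fair, and every distance in the similarity metric is zero or one. They proved that without either assumption, no local proposal algorithm achieves fairness together with even their weakest stability notion. They left open whether a fair and stable allocation always exists in that case.

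We show that it does, and remove both assumptions at once. Our results are:
\begin{itemize}
\item {\bf Compatibility in every market.} For arbitrary, possibly discriminatory, hospital preferences and an arbitrary metric, there is an allocation that is preference-informed individually fair and weakly ex-ante stable. One can be found in polynomial time, with no error in either requirement.
\item {\bf Stronger stability guarantees.} Exact fairness is also compatible, simultaneously, with a robust form of weak stability and with an ex-post condition that gives contract stability under the two original assumptions. We compute such allocations up to stability error $\tau$ in time polynomial in the input length and $1/\tau$. The earlier compatibility theorem is a special case.
\item {\bf Limits.} Contract stability itself, and its proposed extension to general metrics, are incompatible with fairness once either assumption is dropped.
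\end{itemize}
\end{abstract}

\section{Introduction}

Centralized matching systems decide where doctors train and where children go to school. Their standard design goal, due to Gale and Shapley \cite{GS62}, is \emph{stability}: participants should have no reason to make arrangements outside the system. Stability takes the participants' preferences as given. If a hospital favors one of two equally qualified doctors for an irrelevant reason, a stable matching may pass this bias on to the outcome.

Karni, Rothblum and Yona \cite{KRY22} studied how to protect the doctors. Following Dwork \emph{et al.} \cite{DHPRZ12}, they assume a metric that says how similarly qualified two doctors are. They seek a lottery over matchings that satisfies \emph{preference-informed individual fairness} (PIIF) \cite{KKRY20}: the envy of one doctor for another is bounded by the distance between them. Their main theorem finds, in time polynomial in the size of the market and $1/\tau$, a lottery that is PIIF and \emph{$\tau$-contract stable}, provided that
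\begin{enumerate}
\item[(i)] every hospital has \emph{fair preferences}, and
\item[(ii)] the metric is a \emph{proto-metric}, meaning that all distances are $0$ or $1$.
\end{enumerate}
Assumption (i) excludes exactly the markets in which the doctors most need protection. For the general case, \cite{KRY22} proposed a minimal requirement called \emph{weak ex-ante stability}. They proved that if (i) or (ii) fails, then no \emph{local-proposing} algorithm, a class that abstracts Gale-Shapley and their own algorithms, guarantees it together with PIIF. They asked whether fair and stable allocations always exist, and whether some other kind of algorithm can find them.

\subsection{This Work: Compatibility without Assumptions}

We answer both questions positively. Besides the stability notions of \cite{KRY22}, we use two new ones, which are defined formally in Section~\ref{sec:stability}.

\begin{itemize}
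\item {\bf Impartial stability.} Call two doctors \emph{neighbors} if their distance is less than $1$. Suppose that a hospital would like to replace its doctor $i'$ by a willing doctor $i$. This blocking pair is \emph{impartial} if the hospital also prefers every neighbor of $i$ to every neighbor of $i'$. We require that the sampled matching have no such pair. Under (i) and (ii), this gives contract stability.

\item {\bf Robust ex-ante stability.} Weak ex-ante stability rules out alternative lotteries that are perfectly fair and certain to be accepted. It is fragile: a tiny chance of refusal disqualifies an alternative. We consider \emph{every} alternative lottery, and bound the hospital's gain by the mass that may be refused plus the amount of discrimination in the alternative.
\end{itemize}

\begin{theorem}[Compatibility of fairness and stability in every market (informal)]
\label{thm:intro}
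The following hold for every metric, all doctor preferences and all (probabilistic) hospital preferences.
\begin{enumerate}
\item[(a)] Some allocation is at once PIIF, impartially stable and robustly ex-ante stable. In particular, it is weakly ex-ante stable.
\item[(b)] An allocation that is exactly PIIF, and satisfies the two new stability conditions up to error $\tau$, can be computed in time polynomial in the input length and $1/\tau$.
\item[(c)] An allocation that is exactly PIIF and exactly weakly ex-ante stable can be computed in polynomial time.
\end{enumerate}
\end{theorem}

The formal statements are Corollary~\ref{cor:exist}, Theorem~\ref{thm:main} and Theorem~\ref{thm:exact}, respectively. Part (b) contains the compatibility theorem of \cite{KRY22}. It also shows that, under a proto-metric, a hospital with fair preferences keeps its full guarantee from \cite{KRY22} however unfair the other hospitals are. Part (c) solves the very task that was shown there to be impossible for local-proposing algorithms.

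Restricting the blocking pairs is unavoidable. In Section~\ref{sec:impossible} we give markets with three doctors, each violating just one of (i) and (ii), in which no PIIF allocation is close to contract stable, and none is \emph{set contract stable} in the sense of \cite{KRY22}.

\subsection{Related Work}

The closest work is \cite{KRY22}. With its strict form of (i), and with (ii), the problem is a case of random stable matching with ties. Kesten and \"Unver \cite{KU15} introduced ex-ante stability together with non-discrimination between tied applicants; see also Alkan and Gale \cite{AG03} and Han \cite{Han24}. Karzanov \cite{Kar24} and Cookson and Shah \cite{CS25} compute such matchings exactly in polynomial time, even with ties on both sides. This removes the error $\tau$ in the original setting. Imamura and Kawase \cite{IK26} extend existence to discrete-concave valuations. In this line of work, a hospital must treat two doctors alike only when its own preferences tie them. Our fairness constraints come from an external metric, are graded, and may contradict the hospitals' preferences. Devic \emph{et al.} \cite{DKSK23} and Shen \emph{et al.} \cite{SWZFM23} study different fairness notions, derived from uncertainty about merit or priority. Dwork and Ilvento \cite{DI19} showed that individually fair decisions need not remain fair when combined, a difficulty that any algorithm for our problem has to address.

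We use several known techniques. Describing matchings by admission cutoffs, and adjusting the cutoffs until the market clears, is standard \cite{AL16}. Splitting agents into many copies appears in Han's division method \cite{Han24}, and giving each applicant a single lottery number is common in school choice. We use online gradient ascent \cite{Zin03}, and average the outcomes of no-regret play as in \cite{FS99}. Our exact algorithm expresses stability by linear inequalities, in the spirit of \cite{RRV93}, and runs the ellipsoid method with an incomplete separation oracle, as in \cite{CFLP00}.

\subsection{Overview of the Algorithms}

\paragraph{Fairness from admission rules.} Every doctor draws one lottery number. Every hospital publishes a rule that gives its probability of making an offer to each doctor with each number, and doctors take their best offer. A rule is fair if a doctor is treated at least as well as any other doctor whose number is worse by at least the (scaled) distance between them. All hospitals look at the same number, so the distance is paid for once, and not once per hospital. As a result, any combination of fair rules gives a fair outcome.

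\paragraph{Stability from learning.} An unfair hospital may like one doctor and dislike a similar one. Whether it should admit both depends on which of them would come. In the lower bounds of \cite{KRY22}, the hospital must make this decision irrevocably before it knows the answer. We run the whole market many times. In each run, a hospital lowers a cutoff until its position is filled. It admits doctors whose neighbors are all above the cutoff, and rejects those whose neighbors are all below it. This yields impartial stability. In the ambiguous cases it follows a \emph{default rule}, which is fixed during the run and is improved between runs by gradient ascent. On average over the runs, no fair rule would have served the hospital much better, and this yields robust stability.

\paragraph{Removing the error.} Letting $\tau$ tend to $0$ proves that a certain polytope of fair allocations is nonempty. The ellipsoid method then finds an exactly fair and weakly ex-ante stable allocation.

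\paragraph{Organization.} We set up the model in Section~\ref{sec:defs} and the stability notions in Section~\ref{sec:stability}. Sections~\ref{sec:alg} and~\ref{sec:exact} present the two algorithms. Section~\ref{sec:impossible} proves the negative results, and Section~\ref{sec:open} lists open questions.

\section{Definitions and Problem Formulation}
\label{sec:defs}

We work in the model of \cite{KRY22}. There is a set $\cD$ of $n$ doctors, a set $\cH$ of $n$ hospitals, and a pseudometric $d:\cD\times\cD\to[0,1]$. We write $\Gamma(i)=\{j: d(i,j)<1\}$ for the neighbors of doctor $i$, including $i$ itself. Under a proto-metric, $\Gamma(i)$ is the \emph{cluster} of $i$.

An \emph{allocation} $\pi$ is a distribution over perfect matchings. Its \emph{matrix} $x$ has entries $x_{ih}=\Pr[i\text{ is matched to }h]$. The row $x_i$ and the column $x_h$ are the \emph{prospects} of doctor $i$ and hospital $h$, and we write $x_i(S)=\sum_{h\in S}x_{ih}$. By the Birkhoff-von Neumann theorem \cite{Bir46}, every doubly stochastic matrix is the matrix of an allocation, which can be computed in polynomial time. The set of distributions over $\cD$ is denoted by $\Delta(\cD)$.

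\subsection{Preferences}

Each doctor $i$ has a strict order $\succ_i$ on $\cH$. A \emph{top set} of $i$ consists of $i$'s $k$ favorite hospitals, for some $k$. The probability that $i$ gets a hospital better than $h$ is
\[
q_{ih}(x)=\sum_{g\succ_i h}x_{ig}.
\]

Each hospital $h$ has an arbitrary distribution over rankings of $\cD$. Let $R_h(i,k)$ be the probability that $h$ ranks $i$ among its first $k$ doctors. For $\sigma,\sigma'\in\Delta(\cD)$ we write $\sigma\succ_h\sigma'$ (strict stochastic domination) if $\sum_i(\sigma_i-\sigma'_i)R_h(i,k)\ge0$ for all $k$, with strict inequality for some $k$. Define the \emph{utility} $u_h(i)=\frac1n\sum_{k=1}^nR_h(i,k)\in[0,1]$. Then
\begin{equation}
\label{eq:util}
\sigma\succ_h\sigma'\quad\Longrightarrow\quad u_h\cdot\sigma>u_h\cdot\sigma'.
\end{equation}
Our positive results hold equally for any other vectors $u_h\in[0,1]^{\cD}$ that satisfy \eqref{eq:util}. In statements about running time, $d$ and the $u_h$ are rational and given in binary.

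\subsection{Fairness}

\begin{definition}[PIIF \cite{KKRY20,KRY22}]
An allocation with matrix $x$ is PIIF if for all doctors $i,j$ there is a distribution $p$ over $\cH$, within total variation distance $d(i,j)$ of $x_i$, such that $x_j(S)\ge p(S)$ for every top set $S$ of $j$.
\end{definition}

\begin{claim}
\label{claim:piif}
An allocation is PIIF if and only if its matrix satisfies
\begin{equation}
\label{eq:piif}
x_i(S)\le x_j(S)+d(i,j)\qquad\text{for all }i,j\in\cD\text{ and all top sets }S\text{ of }j.
\end{equation}
\end{claim}

\begin{proof}
If $p$ is as in the definition, then $x_i(S)\le p(S)+d(i,j)\le x_j(S)+d(i,j)$. Conversely, assume \eqref{eq:piif}. Obtain $p$ from $x_i$ by removing the first $d(i,j)$ units of mass in the order $\succ_j$ and placing them on $j$'s last hospital. The total variation distance is at most $d(i,j)$. For every top set $S\neq\cH$ of $j$ we have $p(S)=\max\{0,x_i(S)-d(i,j)\}\le x_j(S)$.
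\end{proof}

\subsection{Fair Preferences}

We need the notions of fair preferences from \cite{KRY22} only for comparison and for the negative results. A hospital's preferences are \emph{mutual replacement individually fair} if, for all $i,j$, swapping $i$ and $j$ changes its distribution over rankings by at most $d(i,j)$ in total variation. They are \emph{rank individually fair} if the distributions of the ranks of $i$ and $j$ are within $d(i,j)$. The latter is the weakest of the notions in \cite{KRY22}, and it includes the strictly individually fair preferences assumed in their main theorem. Under a proto-metric, it makes $u_h$ constant on every cluster.

\section{Stability}
\label{sec:stability}

Throughout this section, $\pi$ is an allocation with matrix $x$.

\subsection{Contract Stability and Impartial Stability}

\begin{definition}[Contract stability \cite{KRY22}]
For a tuple $(h,i;h',i')$, consider the event that $i'$ is matched to $h$ and $i$ is matched to $h'$. The tuple is an \emph{active contract} if this event has positive probability, $d(i,i')=1$, $h\succ_i h'$, and exchanging $i$ and $i'$ whenever the event occurs gives $h$ a prospect $\sigma\succ_h x_h$. The allocation is \emph{$\tau$-contract stable} if the union of the events of all active contracts has probability at most $\tau$.
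\end{definition}

\begin{definition}[Impartial stability]
\label{def:impartial}
A pair $(i,h)$ \emph{impartially blocks} a matching $M$ if $h\succ_i M(i)$ and
\[
\min_{j\in\Gamma(i)}u_h(j)>\max_{j\in\Gamma(M(h))}u_h(j).
\]
The allocation is \emph{$\tau$-impartially stable} if $M\sim\pi$ is impartially blocked with probability at most $\tau$.
\end{definition}

In all definitions, we omit $\tau$ when it is $0$.

\begin{claim}
\label{claim:contract}
Let $d$ be a proto-metric, and let $u_h$ be constant on every cluster. If $(h,i;h',i')$ is an active contract, then $(i,h)$ impartially blocks every matching in its event. Hence, if all hospitals have rank individually fair preferences, $\tau$-impartial stability implies $\tau$-contract stability.
\end{claim}

\begin{proof}
The exchange moves positive mass in $h$'s prospect from $i'$ to $i$, so \eqref{eq:util} gives $u_h(i)>u_h(i')$. The function $u_h$ is constant on $\Gamma(i)$ and on $\Gamma(i')$, and $h\succ_i h'$.
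\end{proof}

\subsection{Weak and Robust Ex-Ante Stability}

\begin{definition}[Weak ex-ante stability \cite{KRY22}]
A distribution $\sigma$ supported within a set $\cD^*\subseteq\cD$ is a \emph{selectively fair alternative} for hospital $h$ if
\begin{enumerate}
\item $|\sigma_i-\sigma_j|\le d(i,j)$ for all $i,j\in\cD^*$;
\item $q_{jh}(x)=1$ for every $j\notin\cD^*$ that has a neighbor in $\cD^*$;
\item $q_{ih}(x)=0$ for every $i\in\cD^*$.
\end{enumerate}
The allocation is \emph{weakly ex-ante stable} if no hospital $h$ has such an alternative with $\sigma\succ_h x_h$.
\end{definition}

We replace these three conditions by quantitative ones. For $\sigma\in\Delta(\cD)$ let
\[
\hat\sigma_j=\max_{i\in\cD}\,\bigl(\sigma_i-d(i,j)\bigr)\in[\sigma_j,1].
\]
By the triangle inequality, $\hat\sigma$ is the smallest vector $p\ge\sigma$ with $|p_i-p_j|\le d(i,j)$ for all $i,j$. Thus $\hat\sigma_j-\sigma_j$ is the probability that individual fairness owes to $j$ and that $\sigma$ withholds. Define the \emph{refusal} and the \emph{discrimination} of $\sigma$ by
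\[
\rf_h(\sigma;x)=\sum_{j}\min\{\sigma_j,q_{jh}(x)\},\qquad
\dis_h(\sigma;x)=\sum_{j}(\hat\sigma_j-\sigma_j)\bigl(1-q_{jh}(x)\bigr).
\]
The first bounds the probability that an offer drawn from $\sigma$ reaches a doctor who has something better. The second adds up the withheld offers, each weighted by the chance that the doctor has nothing better than $h$.

\begin{definition}[Robust ex-ante stability]
The allocation is \emph{$\tau$-robustly ex-ante stable} if for all $h\in\cH$ and all $\sigma\in\Delta(\cD)$,
\[
u_h\cdot\sigma-u_h\cdot x_h\le\rf_h(\sigma;x)+\dis_h(\sigma;x)+\tau.
\]
\end{definition}

\begin{claim}
\label{claim:weak}
If $\sigma$ is a selectively fair alternative for $h$, then $q_{jh}(x)=0$ on the support of $\sigma$, and $\dis_h(\sigma;x)=0$. Hence robust ex-ante stability implies weak ex-ante stability.
\end{claim}

\begin{proof}
The first assertion is condition 3, and it gives $\rf_h(\sigma;x)=0$. In the maximum defining $\hat\sigma_j$, the terms with $i\notin\cD^*$ are at most $0$. So $\hat\sigma_j=\sigma_j$ for $j\in\cD^*$, by condition 1, and $\hat\sigma_j=0=\sigma_j$ if $j$ has no neighbor in $\cD^*$. Every other $j$ has $q_{jh}(x)=1$, by condition 2. Therefore $\dis_h(\sigma;x)=0$. Robust stability now gives $u_h\cdot\sigma\le u_h\cdot x_h$, and \eqref{eq:util} rules out $\sigma\succ_h x_h$.
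\end{proof}

\section{A PIIF and Stable Algorithm Given Any Preferences and Any Metric}
\label{sec:alg}

Fix $\tau\in(0,1)$ and let $N=\lceil 11n^2/\tau\rceil$.

\subsection{Allocation Sub-Routines}

\subsubsection{Fair Admission Rules}

We first round the metric. Give each pair $\{i,j\}$ of doctors the length $\lfloor(N+n)d(i,j)\rfloor$, and let $\ell(i,j)$ be the resulting shortest-path distance. This is an integer-valued pseudometric. A simple path has fewer than $n$ edges, and rounding loses less than $1$ on each, so
\begin{equation}
\label{eq:round}
(N+n)\,d(i,j)-n\le\ell(i,j)\le(N+n)\,d(i,j).
\end{equation}

A \emph{ticket} is a pair $(i,k)\in\cT=\cD\times\{1,\dots,N\}$, representing doctor $i$ with lottery number $k$. Small numbers are better. We say that $(i,k)$ \emph{forces} $(j,k')$, and write $(i,k)\to(j,k')$, if $k'\le k-\ell(i,j)$. This relation is reflexive and transitive. It only relates tickets of neighbors, since $d(i,j)=1$ implies $\ell(i,j)\ge N$.

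\begin{definition}[Fair rule]
A \emph{fair rule} is a function $z:\cT\to[0,1]$ such that $z(c)\le z(c')$ whenever $c\to c'$. The polytope of fair rules is denoted by $\cZ$.
\end{definition}

A profile $(z_h)_{h\in\cH}$ of fair rules describes the following experiment. Doctor $i$ draws $k$ uniformly. Given $k$, each hospital $h$ independently makes $i$ an offer with probability $z_h(i,k)$, and $i$ takes the best offer, if there is one. Let
\[
a_h(i,k)=\prod_{g\succ_i h}\bigl(1-z_g(i,k)\bigr),\qquad x_{ih}=\frac1N\sum_{k=1}^N z_h(i,k)\,a_h(i,k).
\]
Here $a_h(i,k)$ is the probability that the ticket gets no offer better than $h$, and $x_{ih}$ is the probability that $i$ takes $h$. In particular,
\begin{equation}
\label{eq:avail}
\frac1N\sum_{k=1}^N a_h(i,k)=1-q_{ih}(x).
\end{equation}
We call $x$ the \emph{induced matrix}. Its rows sum to at most $1$. The column sum $L_h=\sum_ix_{ih}$ is the \emph{load} of $h$. The experiment serves only to define this matrix; matchings will be drawn later.

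\begin{claim}
\label{claim:compose}
The matrix induced by any profile of fair rules satisfies $x_i(S)\le x_j(S)+\ell(i,j)/N$ for all $i,j\in\cD$ and all top sets $S$ of $j$.
\end{claim}

\begin{proof}
Let $F(c)=1-\prod_{g\in S}(1-z_g(c))$ be the probability that ticket $c$ gets an offer from $S$. Then $F$ is a fair rule. Doctor $i$ needs such an offer to end up in $S$, so $x_i(S)\le\frac1N\sum_kF(i,k)$. For doctor $j$ such an offer also suffices, because $S$ is a top set of $j$, so $x_j(S)=\frac1N\sum_kF(j,k)$. Now use $F(i,k)\le F(j,k-\ell(i,j))$ for $k>\ell(i,j)$, and $F(i,k)\le1$ for the at most $\ell(i,j)$ other values of $k$.
\end{proof}

\subsubsection{Cutoff Procedure}

Fix a hospital $h$ and a \emph{default rule} $w_h\in\cZ$. For a ticket $c=(i,k)$, write $u_h(c)=u_h(i)$ and
\[
\underline u_h(c)=\min\{u_h(c'):c\to c'\},\qquad \overline u_h(c)=\max\{u_h(c'):c'\to c\}.
\]
By reflexivity, $\underline u_h\le u_h\le\overline u_h$. By transitivity, $c\to c'$ implies $\underline u_h(c)\le\underline u_h(c')$ and $\overline u_h(c)\le\overline u_h(c')$.

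Let $v_1>\dots>v_{m_h}$ be the distinct values of $u_h$. For $s\in[0,m_h]$ define
\[
\psi_s(v_b)=\min\{1,\max\{0,s-b+1\}\},\qquad \lambda_h(s)=v_{\max\{1,\lceil s\rceil\}}.
\]
We call $\lambda_h(s)$ the \emph{cutoff}. The function $\psi_s$ equals $1$ on values above the cutoff and $0$ on values below it; in particular, it is nondecreasing. The rule used by $h$ at level $s$ is
\begin{equation}
\label{eq:rule}
z_{h,s}(c)=w_h(c)\,\psi_s\bigl(\overline u_h(c)\bigr)+\bigl(1-w_h(c)\bigr)\,\psi_s\bigl(\underline u_h(c)\bigr).
\end{equation}
Each coordinate is nondecreasing and $1$-Lipschitz in $s$. Moreover, $z_{h,0}\equiv0$ and $z_{h,m_h}\equiv1$.

\begin{claim}
\label{claim:rule}
Let $z=z_{h,s}$ and $\lambda=\lambda_h(s)$. Then:
\begin{enumerate}
\item $z$ is a fair rule.
\item $(u_h(c)-\lambda)\,(z(c)-w_h(c))\ge0$ for every ticket $c$.
\item If $\min_{\Gamma(i)}u_h>\max_{\Gamma(i')}u_h$ and $z(i',k')>0$ for some $k'$, then $z(i,k)=1$ for all $k$.
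\end{enumerate}
\end{claim}

\begin{proof}
(1) Let $c\to c'$. In \eqref{eq:rule}, first raise $w_h(c)$ to $w_h(c')$. This does not decrease the expression, since $\psi_s(\overline u_h(c))\ge\psi_s(\underline u_h(c))$. Then raise the two arguments of $\psi_s$ to their values at $c'$.

(2) If $u_h(c)>\lambda$, then $\psi_s(\overline u_h(c))=1$, so $z(c)\ge w_h(c)$. If $u_h(c)<\lambda$, then $\psi_s(\underline u_h(c))=0$, so $z(c)\le w_h(c)$.

(3) Since $z(i',k')>0$, we have $\overline u_h(i',k')\ge\lambda$. Forcing only relates neighbors, so
\[
\underline u_h(i,k)\ge\min_{\Gamma(i)}u_h>\max_{\Gamma(i')}u_h\ge\overline u_h(i',k')\ge\lambda.
\]
Both values of $\psi_s$ in \eqref{eq:rule} therefore equal $1$ at $(i,k)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Cutoff Procedure}
\label{alg:cutoff}
\begin{algorithmic}[1]
\REQUIRE A default rule $w_h\in\cZ$ for every hospital $h$.
\STATE $\delta\leftarrow1/(nN)^2$, and $s_h\leftarrow0$ for all $h$.
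\WHILE{some hospital $h$ has load $L_h\le1-n\delta$ under the profile $(z_{g,s_g})_{g\in\cH}$}
\STATE $s_h\leftarrow s_h+\delta$ for one such $h$.
\ENDWHILE
\RETURN the rules $z_{h,s_h}$ and the cutoffs $\lambda_h(s_h)$.
\end{algorithmic}
\end{algorithm}

\begin{claim}
\label{claim:clear}
Algorithm~\ref{alg:cutoff} keeps $s_h\le m_h$ and stops within $n^4N^2$ iterations. At the end, every load is at most $1$, and $\sum_h(1-L_h)\le1/N^2$.
\end{claim}

\begin{proof}
Raising $s_h$ by $\delta$ leaves $a_h$ unchanged, so it raises $L_h$ by at most $n\delta$. It cannot raise $a_g$ or $L_g$ for $g\ne h$. Hence all loads stay at most $1$. If some $s_h$ reaches $m_h$, then every ticket gets an offer, the loads sum to $n$, all of them equal $1$, and the loop ends. Since $1/\delta$ is an integer, no $s_h$ passes $m_h\le n$, and there are at most $n^2/\delta$ iterations. At the end $1-L_h<n\delta$ for every $h$, and $n^2\delta=1/N^2$.
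\end{proof}

\subsection{Fair Admit-and-Revise}

Algorithm~\ref{alg:main} runs the cutoff procedure in $T=N^2$ phases. After each phase, a hospital values a ticket by its utility in excess of the cutoff, multiplied by the probability that an offer to it would be taken. It then moves its default rule in the direction of these values.

\begin{algorithm}[ht]
\caption{Fair Admit-and-Revise}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $T\leftarrow N^2$, $\beta\leftarrow(n+1)/N$, and $w^1_h\leftarrow0$ for all $h$.
\FOR{$t=1,\dots,T$}
\STATE Run Algorithm~\ref{alg:cutoff} on $(w_h^t)_h$ to get rules $z_h^t$ and cutoffs $\lambda_h^t$. Let $a^t_h$ and $x^t$ be induced by these rules.
\STATE Complete $x^t$ to a doubly stochastic matrix $\tilde x^t$ by \eqref{eq:complete}. Find an allocation $\pi^t$ with matrix $\tilde x^t$.
\FORALL{$h\in\cH$}
\STATE $f_h^t(c)\leftarrow(u_h(c)-\lambda_h^t)\,a_h^t(c)$ for every ticket $c$.
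\STATE $w_h^{t+1}\leftarrow$ the Euclidean projection of $w_h^t+f_h^t/N$ onto $\cZ$, with every coordinate rounded down to a multiple of $1/N^2$.
\ENDFOR
\ENDFOR
\STATE Find an allocation $\pi^0$ whose matrix has all entries equal to $1/n$.
\RETURN $\pi=\beta\,\pi^0+\frac{1-\beta}{T}\sum_{t=1}^T\pi^t$.
\end{algorithmic}
\end{algorithm}

To complete $x^t$, let $\alpha_i=1-x_i^t(\cH)$, let $L^t_h$ be the loads, and let $\rho=\sum_i\alpha_i=\sum_h(1-L_h^t)$. By Claim~\ref{claim:clear}, $\rho\le1/N^2$. Set
\begin{equation}
\label{eq:complete}
\tilde x^t_{ih}=x^t_{ih}+\alpha_i(1-L_h^t)/\rho,
\end{equation}
with $\tilde x^t=x^t$ if $\rho=0$. This adds a total mass of $\rho$ and makes the matrix doubly stochastic. Note also that rounding down is monotone, so $w_h^{t+1}\in\cZ$.

\begin{theorem}
\label{thm:main}
For every pseudometric $d$, all doctor preferences, all hospital preferences and every $\tau\in(0,1)$, the output of Algorithm~\ref{alg:main} is PIIF, $\tau$-impartially stable and $\tau$-robustly ex-ante stable. The running time is polynomial in the input length and $1/\tau$.
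\end{theorem}

The three properties are established in Lemmas~\ref{lem:piif}, \ref{lem:impartial} and~\ref{lem:robust}. Below, $x$ is the matrix of the output $\pi$, and $\bar x=\frac1T\sum_tx^t$.

\subsubsection{The Output of Algorithm~\ref{alg:main} is PIIF}

\begin{lemma}
\label{lem:piif}
The allocation $\pi$ is PIIF.
\end{lemma}

\begin{proof}
Fix doctors $i,j$, a top set $S$ of $j$, and a phase $t$. Suppose first that $\ell(i,j)=0$. Claim~\ref{claim:compose}, applied to the top set $\cH$ in both directions, gives $\alpha_i=\alpha_j$, so \eqref{eq:complete} adds the same vector to both rows. If $\ell(i,j)\ge1$, then \eqref{eq:complete} adds at most $1/N^2\le\ell(i,j)/N^2$ to row $i$. In both cases, Claim~\ref{claim:compose} and \eqref{eq:round} give
\[
\tilde x^t_i(S)-\tilde x_j^t(S)\le\Bigl(1+\frac1N\Bigr)\frac{\ell(i,j)}{N}\le\Bigl(1+\frac1N\Bigr)\Bigl(1+\frac nN\Bigr)d(i,j)\le e^{\beta}d(i,j).
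\]
All doctors have the same prospect under $\pi^0$. Hence $x_i(S)-x_j(S)\le(1-\beta)e^\beta d(i,j)\le d(i,j)$, and Claim~\ref{claim:piif} applies.
\end{proof}

\subsubsection{The Output of Algorithm~\ref{alg:main} is $\tau$-Impartially Stable}

\begin{lemma}
\label{lem:impartial}
The allocation $\pi$ is $\tau$-impartially stable.
\end{lemma}

\begin{proof}
Fix a phase $t$ and a matching $M$ that uses only positive entries of $x^t$. Suppose that $(i,h)$ impartially blocks $M$, and let $i'=M(h)$. Since $x^t_{i'h}>0$, some ticket of $i'$ has $z_h^t(i',k')>0$. By Claim~\ref{claim:rule}(3), $z_h^t(i,k)=1$ for all $k$. Doctor $i$ then never takes a hospital worse than $h$, so $x^t_{i,M(i)}=0$. This is a contradiction.

Thus $M\sim\pi^t$ can be impartially blocked only if it uses a zero entry of $x^t$. The total mass of $\tilde x^t$ on these entries is at most $1/N^2$. By a union bound, $M\sim\pi$ is impartially blocked with probability at most $\beta+1/N^2\le(n+2)/N\le\tau$.
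\end{proof}

\subsubsection{The Output of Algorithm~\ref{alg:main} is $\tau$-Robustly Ex-Ante Stable}

\begin{lemma}
\label{lem:robust}
The allocation $\pi$ is $\tau$-robustly ex-ante stable.
\end{lemma}

\paragraph{Proof outline.} We assign a value to every fair rule that a hospital could have used in a phase. Claim~\ref{claim:regret} shows that no fixed rule has average value much above the hospital's actual utility. Claim~\ref{claim:simulate} turns an alternative $\sigma$ into a single fair rule whose value in every phase is close to $u_h\cdot\sigma$, up to refusal and discrimination.

\paragraph{Notation.} Fix a hospital $h$. For functions on $\cT$ let $\langle f,z\rangle=\frac1N\sum_cf(c)z(c)$ and $\|f\|^2=\langle f,f\rangle$. A function with values in $[-1,1]$, such as $f_h^t$, has $\|f\|^2\le n$. For $z\in\cZ$ let
\[
y_j^t(z)=\frac1N\sum_kz(j,k)\,a_h^t(j,k).
\]
This is the mass of doctor $j$ that $h$ would get in phase $t$ by using $z$ while the other rules stay fixed. The \emph{value} of $z$ in phase $t$ is
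\begin{equation}
\label{eq:value}
V^t(z)=\lambda_h^t+\langle f_h^t,z\rangle=\lambda_h^t+\sum_j\bigl(u_h(j)-\lambda_h^t\bigr)\,y_j^t(z).
\end{equation}
In words, it is the utility of $y^t(z)$, with any excess or shortfall in load priced at the cutoff.

\begin{claim}
\label{claim:regret}
For every $z\in\cZ$, we have $\frac1T\sum_tV^t(z)\le u_h\cdot\bar x_h+(2n+1)/N$.
\end{claim}

\begin{proof}
We follow the analysis of online gradient ascent \cite{Zin03}. Projection onto $\cZ$ does not increase the distance to $z$. Rounding moves each coordinate within $[0,1]$ by at most $1/N^2$, so it adds at most $2n/N^2$ to the squared distance. Therefore
\[
\|w_h^{t+1}-z\|^2\le\Bigl\|w_h^t+\frac{f_h^t}{N}-z\Bigr\|^2+\frac{2n}{N^2}\le\|w_h^t-z\|^2-\frac2N\langle f_h^t,z-w_h^t\rangle+\frac{3n}{N^2}.
\]
Summing over the $T=N^2$ phases and using $\|w^1_h-z\|^2\le n$ gives $\frac2N\sum_t\langle f_h^t,z-w_h^t\rangle\le4n$. That is,
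\[
\frac1T\sum_tV^t(z)\le\frac1T\sum_tV^t(w_h^t)+\frac{2n}N.
\]
By Claim~\ref{claim:rule}(2) and $a_h^t\ge0$, we have $V^t(w_h^t)\le V^t(z_h^t)$. Finally, $y^t(z_h^t)=x_h^t$, so Claim~\ref{claim:clear} gives
\[
V^t(z_h^t)=u_h\cdot x_h^t+\lambda_h^t(1-L_h^t)\le u_h\cdot x_h^t+1/N^2. \qedhere
\]
\end{proof}

The regret bound in this proof holds for every sequence $f^1_h,\dots,f^T_h$ with values in $[-1,1]$. It therefore does not matter that $f_h^t$ depends on $w_h^t$ through the cutoff procedure.

\begin{claim}
\label{claim:simulate}
For every $\sigma\in\Delta(\cD)$ there is a rule $z\in\cZ$ such that, in every phase $t$,
\[
V^t(z)\ge u_h\cdot\sigma-\rf_h(\sigma;x^t)-\dis_h(\sigma;x^t)-n(n+1)/N.
\]
\end{claim}

\begin{proof}
Let $P_j=\max_i\bigl(\lceil N\sigma_i\rceil-\ell(i,j)\bigr)$. This is an integer in $[0,N]$, and by \eqref{eq:round},
\[
\sigma_j\le P_j/N\le\hat\sigma_j+(n+1)/N.
\]
Set $z(j,k)=1$ if $k\le P_j$, and $z(j,k)=0$ otherwise. Suppose that $k\le P_i$ and $(i,k)\to(j,k')$. Then $k'\le P_i-\ell(i,j)\le P_j$, by the triangle inequality for $\ell$. So $z$ is fair.

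Fix $t$, and write $y_j=y_j^t(z)=\frac1N\sum_{k\le P_j}a_h^t(j,k)$ and $q_j=q_{jh}(x^t)$. By \eqref{eq:avail},
\[
y_j\ge\frac{P_j}N-\frac1N\sum_{k=1}^N\bigl(1-a_h^t(j,k)\bigr)\ge\sigma_j-q_j.
\]
Since also $y_j\ge0$, we get $\sigma_j-y_j\le\min\{\sigma_j,q_j\}$.

For the other direction, every fair rule is nonincreasing in the lottery number, so $a_h^t(j,k)$ is nondecreasing in $k$. Its first $P_j$ terms thus make up at most a $P_j/N$ fraction of its sum. By \eqref{eq:avail},
\[
y_j\le\frac{P_j}N(1-q_j)\le\sigma_j+(\hat\sigma_j-\sigma_j)(1-q_j)+\frac{n+1}N.
\]
Together, these bounds give $\sum_j|y_j-\sigma_j|\le\rf_h(\sigma;x^t)+\dis_h(\sigma;x^t)+n(n+1)/N$. Since $\sum_j\sigma_j=1$, we can rewrite \eqref{eq:value} as
\[
V^t(z)=u_h\cdot\sigma+\sum_j\bigl(u_h(j)-\lambda_h^t\bigr)(y_j-\sigma_j).
\]
The claim follows from $|u_h(j)-\lambda_h^t|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
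Fix $h$ and $\sigma$. As functions of the matrix, $\rf_h$ is concave and $\dis_h$ is affine. Averaging Claim~\ref{claim:simulate} over $t$ and applying Claim~\ref{claim:regret}, we obtain
\[
u_h\cdot\sigma-u_h\cdot\bar x_h\le\rf_h(\sigma;\bar x)+\dis_h(\sigma;\bar x)+\frac{n^2+3n+1}N.
\]
We pass from $\bar x$ to $x$ by adding mass at most $1/N^2$ and then mixing with weight $\beta$. This changes each of the $n+1$ quantities $u_h\cdot\bar x_h$ and $q_{jh}(\bar x)$, $j\in\cD$, by at most $\beta+1/N^2\le(n+2)/N$. The function $q\mapsto\min\{\sigma_j,q\}+(\hat\sigma_j-\sigma_j)(1-q)$ is $1$-Lipschitz. So the inequality holds for $x$ with error
\[
\frac{n^2+3n+1+(n+1)(n+2)}N\le\frac{11n^2}N\le\tau. \qedhere
\]
\end{proof}

\subsubsection{Running Time and Exact Compatibility}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given Lemmas~\ref{lem:piif}, \ref{lem:impartial} and~\ref{lem:robust}, it remains to bound the running time. There are $N^2$ phases. Each consists of at most $n^4N^2$ iterations of Algorithm~\ref{alg:cutoff}, one Birkhoff-von Neumann decomposition, and $n$ projections. A projection is a rational convex quadratic program with $nN$ variables and $O(n^2N^2)$ constraints, and such programs can be solved exactly in polynomial time \cite{KTK80}. The default rules are multiples of $1/N^2$ and the levels $s_h$ are multiples of $\delta$, so all numbers have polynomial length.
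\end{proof}

\begin{corollary}
\label{cor:exist}
For every pseudometric and all preferences, there is an allocation that is PIIF, impartially stable, robustly ex-ante stable and weakly ex-ante stable.
\end{corollary}

\begin{proof}
Allocations form a compact simplex, so the outputs of Algorithm~\ref{alg:main} for $\tau=1/2,1/3,\dots$ have a convergent subsequence. The probability of being impartially blocked is continuous in the allocation. So are both sides of \eqref{eq:piif} and of the robust stability inequality, for each $h$ and $\sigma$. The limit therefore has the first three properties, and Claim~\ref{claim:weak} gives the fourth.
\end{proof}

\section{An Exact Polynomial-Time Algorithm}
\label{sec:exact}

Weak ex-ante stability forbids even an exponentially small gain, so running Algorithm~\ref{alg:main} with an inverse-polynomial $\tau$ does not guarantee it. We give a second algorithm, whose correctness rests on Corollary~\ref{cor:exist}.

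\begin{theorem}
\label{thm:exact}
There is a polynomial-time algorithm that, given any pseudometric and any preferences, outputs a PIIF and weakly ex-ante stable allocation. Moreover, its matrix $x$ satisfies
\begin{equation}
\label{eq:exact}
u_h\cdot\sigma-u_h\cdot x_h\le n\max_{j:\,\sigma_j>0}q_{jh}(x)+\dis_h(\sigma;x)\qquad\text{for all }h\in\cH,\ \sigma\in\Delta(\cD).
\end{equation}
\end{theorem}

\paragraph{Proof outline.} We define a nonempty polytope $Q$ with exponentially many constraints. For any matrix, we can either find a violated constraint or certify that the matrix is good enough. This suffices for the ellipsoid method.

\medskip
Let
\[
W=\bigl\{(\sigma,p):\ \sigma\in\Delta(\cD),\ \ \sigma_j\le p_j\le1\text{ and }p_i-p_j\le d(i,j)\text{ for all }i,j\bigr\}.
\]
For every $\sigma\in\Delta(\cD)$ we have $(\sigma,\hat\sigma)\in W$, and $(\sigma,p)\in W$ implies $p\ge\hat\sigma$. Define
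\[
G_h(\sigma,p;x)=u_h\cdot\sigma-u_h\cdot x_h-\sum_j(p_j-\sigma_j)\bigl(1-q_{jh}(x)\bigr).
\]
This function is affine in $(\sigma,p)$ for fixed $x$, and affine in $x$ for fixed $(\sigma,p)$. Let $Q$ be the set of doubly stochastic matrices that satisfy \eqref{eq:piif} and
\begin{equation}
\label{eq:cut}
G_h(\sigma,p;x)\le\sum_{j:\,\sigma_j>0}q_{jh}(x)\qquad\text{for all }h\text{ and all vertices }(\sigma,p)\text{ of }W.
\end{equation}
Vertices of $W$ have polynomial encoding length, and hence so does each inequality defining $Q$.

\begin{claim}
\label{claim:nonempty}
The polytope $Q$ is nonempty.
\end{claim}

\begin{proof}
Let $x$ be the matrix of an allocation from Corollary~\ref{cor:exist}. It satisfies \eqref{eq:piif}. For $(\sigma,p)\in W$, the inequality $p\ge\hat\sigma$ and robust stability give
\[
G_h(\sigma,p;x)\le u_h\cdot\sigma-u_h\cdot x_h-\dis_h(\sigma;x)\le\rf_h(\sigma;x)\le\sum_{j:\,\sigma_j>0}q_{jh}(x). \qedhere
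\]
\end{proof}

\begin{claim}
\label{claim:test}
There is a polynomial-time test that, given a rational matrix $x$, either returns a defining inequality of $Q$ that $x$ violates, or accepts. Every accepted matrix is doubly stochastic and satisfies \eqref{eq:piif} and \eqref{eq:exact}.
\end{claim}

\begin{proof}
First check double stochasticity and \eqref{eq:piif} directly. Next, for each hospital $h$ and each $\theta\in\{q_{jh}(x):j\in\cD\}$, consider the nonempty face
\[
W_{h,\theta}=\{(\sigma,p)\in W:\ \sigma_j=0\text{ whenever }q_{jh}(x)>\theta\}.
\]
By linear programming, find a vertex of this face that maximizes $G_h(\cdot,\cdot\,;x)$. It is also a vertex of $W$. If $x$ violates the corresponding inequality \eqref{eq:cut}, return that inequality. Accept if all of these at most $n^2$ checks pass.

Suppose that $x$ is accepted. For each vertex checked, the right side of \eqref{eq:cut} is at most $n\theta$, so $G_h\le n\theta$ on all of $W_{h,\theta}$. Given $h$ and $\sigma$, take $\theta=\max_{j:\sigma_j>0}q_{jh}(x)$. Then $(\sigma,\hat\sigma)\in W_{h,\theta}$, and $G_h(\sigma,\hat\sigma;x)\le n\theta$ is exactly \eqref{eq:exact}.
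\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the following result of Gr\"otschel, Lov\'asz and Schrijver \cite[Section 6.4]{GLS88}. Suppose that a polyhedron in $\mathbb R^m$, not necessarily full-dimensional, is defined by rational inequalities of encoding length at most $\varphi$ each. Given $m$, $\varphi$ and a strong separation oracle, one can find a point of the polyhedron, or decide that it is empty, in oracle time polynomial in $m$ and $\varphi$.

Run this algorithm on $Q$, answering its queries with the test of Claim~\ref{claim:test}, and halt as soon as the test accepts a query. Until then, every answer is a valid answer of a separation oracle for $Q$. Since $Q$ is nonempty, within polynomial time either a query is accepted or the algorithm returns a point of $Q$, which the test also accepts. Output an allocation whose matrix is the accepted matrix $x$.

This allocation is PIIF by Claim~\ref{claim:piif}. If $\sigma$ is a selectively fair alternative for $h$, then the right side of \eqref{eq:exact} is $0$, by Claim~\ref{claim:weak}. By \eqref{eq:util}, $\sigma\succ_hx_h$ is impossible.
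\end{proof}

Neither algorithm conflicts with the lower bounds of \cite{KRY22}. The second is centralized, and the first discards all offers at the end of each phase, so neither is local-proposing.

\section{Impossibility Results}
\label{sec:impossible}

We now show that the stronger ex-ante notions of \cite{KRY22} cannot take the place of those in Theorem~\ref{thm:intro}. Unlike the barriers in \cite{KRY22}, this is a failure of existence, so it applies to all algorithms. As in their examples, one hospital ranks an unrelated doctor between two similar ones.

\begin{definition}[Set contract stability \cite{KRY22}]
Let $h\in\cH$, $\cD'\subseteq\cD$ and $\gamma\in[0,1]$. Let $\sigma$ be a distribution on $\cD\setminus\cD'$ with $|\sigma_i-\sigma_j|\le d(i,j)$ for all $i,j$ in its support. Modify the allocation as follows. Whenever $h$ is matched into $\cD'$, with probability $\gamma$ it draws $i\sim\sigma$, and if $i$ prefers $h$ to its own match, then $i$ and the partner of $h$ exchange places. The tuple $(h,\cD',\gamma,\sigma)$ is an \emph{active set contract} if the new allocation satisfies the PIIF condition, in both directions, for all pairs with exactly one member in $\cD'$, and the new prospect of $h$ strictly dominates the old one. An allocation with no active set contract is \emph{set contract stable}.
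\end{definition}

\begin{theorem}
\label{thm:impossible}
In each of the following settings, there is a market with three doctors in which no PIIF allocation is set contract stable, and none is $\tau$-contract stable for any $\tau<1/3$:
\begin{enumerate}
\item a proto-metric, with a single hospital whose preferences are unfair;
\item a general metric, with mutual replacement individually fair preferences for all hospitals.
\end{enumerate}
\end{theorem}

\begin{proof}
The doctors are $i,j,k$, and all of them rank the hospitals $A\succ B\succ C$. Let $d(i,k)=d(j,k)=1$. Let $d(i,j)=0$ in the first setting, and $d(i,j)=1/3$ in the second. Hospitals $B$ and $C$ rank $k$ first, followed by $i$ and $j$ in uniformly random order. Their preferences are fair in both settings.

Let $(\nu_i,\nu_j,\nu_k)=(2,-3,1)$. Hospital $A$ uses the ranking $a\succ b\succ c$ with probability $(10+\nu_a-\nu_c)/60$:
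\[
\begin{array}{c|cc|cc|cc}
\text{ranking} & ikj & jki & ijk & jik & kij & kji\\ \hline
60\cdot\text{probability} & 15 & 5 & 11 & 6 & 14 & 9
\end{array}
\]
Swapping $i$ and $j$ changes this distribution by $(10+5+5)/60=1/3$ in total variation. So it is mutual replacement individually fair in the second setting. For every doctor $a$, we have $R_A(a,1)=\frac13+\frac{\nu_a}{20}$ and $R_A(a,2)=\frac23+\frac{\nu_a}{20}$. Hence $\sigma\succ_A\sigma'$ if and only if $\nu\cdot\sigma>\nu\cdot\sigma'$.

Let $x$ be the matrix of a PIIF allocation. By \eqref{eq:piif}, $x_{iA}\le x_{jA}+1/3$, and so $x_{iA}\le2/3$.

Consider contracts first. Whenever $A$ is matched to $k$, it has an active contract with $i$. Whenever it is matched to $j$, it has one with $k$. These events have total probability $1-x_{iA}\ge1/3$.

Now consider set contracts with $\cD'=\{k\}$ or $\cD'=\{i,j\}$. Their PIIF condition involves only pairs at distance $1$, so it always holds. If $x_{kA}>0$, take $\cD'=\{k\}$, $\gamma=1$ and $\sigma$ concentrated on $i$. This set contract is active for $A$, since $\nu_i>\nu_k$. If $x_{kA}=0$, then $\nu\cdot x_A\le2\cdot\frac23-3\cdot\frac13<\nu_k$. In this case $\cD'=\{i,j\}$, $\gamma=1$ and $\sigma$ concentrated on $k$ give an active set contract.
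\end{proof}

\begin{remark}
Both neighborhoods in Definition~\ref{def:impartial} are needed for Corollary~\ref{cor:exist}. Take the market above with $d(i,j)=0$, so that PIIF forces $x_{iA}=x_{jA}$. Weak ex-ante stability, applied with $\cD^*=\{k\}$, forces $x_{kA}=1$. Yet $u_A(i)>\max_{\Gamma(k)}u_A$, so the minimum in the definition cannot be replaced by the utility of the blocking doctor alone. Now replace $\nu$ by $-\nu$. Weak ex-ante stability, applied with $\cD^*=\{i,j\}$, forces $x_{iA}=x_{jA}=1/2$. Yet $\min_{\Gamma(k)}u_A>u_A(i)$, so the maximum cannot be replaced by the utility of the current partner alone.
\end{remark}

\section{Open Questions}
\label{sec:open}

We do not know whether the allocation of Corollary~\ref{cor:exist} can be computed exactly in polynomial time. Algorithm~\ref{alg:main} has error $\tau$ in both stability conditions, and the algorithm of Theorem~\ref{thm:exact} does not control impartial blocking pairs. Exact algorithms with an ex-post guarantee are known for proto-metrics and fair preferences \cite{Kar24,CS25}, and it would be interesting to extend them.

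Impartial stability, like contract stability, imposes nothing when all distances are below $1$. For such metrics the hospitals' guarantee comes from robust stability alone. Is there a graded ex-post condition that remains compatible with PIIF? Finally, we take all preferences as given, and do not study the incentives to misreport them.

\end{document}
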